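# THE PRICE OF AN ARBITRARY STATE SEQUENCE IN FINITE-STATE STATISTICAL GAMES WITH UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A decision problem with $m$ states and a loss in $[0,1]$ is played $N$ times. Nature fixes an arbitrary sequence of states $\theta_1,\dots,\theta_N$ in advance. At stage $k$ the statistician observes $X_k$, drawn from $P_{\theta_k}$, takes an action, and is then told $\theta_k$. The distributions $P_1,\dots,P_m$ are unknown. The regret is the expected total loss minus $N$ times the Bayes risk against the empirical distribution of the states. Van Ryzin [14] showed that the average regret can be made to vanish for non-degenerate discrete distributions and for a.e. continuous densities. In the discrete case he obtained the rate $N^{-1/2}$ under a tail condition.

Behind that work lies the comparison, begun by Robbins [11], [12], between arbitrary states and independent identically distributed (i.i.d.) states. With i.i.d. states the present game is ordinary supervised learning. There the attainable rate depends on the model and may be much faster than $N^{-1/2}$. How much of the rate survives when the states are arbitrary? We answer this for all models at once.

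Take any learning procedure whose excess risk after $j$ i.i.d. labelled observations is at most $\varepsilon_j$, whatever the prior on the states. Here $\varepsilon_j$ is non-increasing and is taken to be at least $1/(j+1)$. Given $N$, we use the procedure as a subroutine to construct a strategy which satisfies, for every state sequence,

$$\text{average regret}\ \le\ C_m\,\frac{\varepsilon_0+\cdots+\varepsilon_{n-1}}{n},\qquad n=\lceil N/\log N\rceil. \tag{1.1}$$

The constant depends only on $m$. Nothing is assumed about the sample space, the action space, the shape of the Bayes envelope, or the frequency of any state. In particular, a rate $N^{-\alpha}$ with $0<\alpha<1$ becomes at worst $(N/\log N)^{-\alpha}$. For each such $\alpha$ we exhibit a two-state discrete model in which this deterioration is unavoidable. Thus, for fixed $m$ and polynomial rates, *the worst-case price of an arbitrary state sequence is exactly a factor of order $\log N$ in the sample size.*

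The game with known distributions goes back to Hannan [7]. The closest result to ours is that of Frongillo, Luo, Mehta and Schneider [5]. They show that the regret of a player who can make *exact* Bayes responses is within a factor $O(m\log N)$ of the i.i.d. regret. In a statistical game, exact responses require knowledge of the distributions.

For unknown distributions, Wu, Grama and Szpankowski [17], Buzaglo and Hazan [3], and Voitovych, Block, Rakhlin and Shetty [15] bound the regret against a class of finite VC dimension. Their adversaries are in some respects stronger than ours. Baby et al. [2] treat drifting state probabilities. These bounds are expressed through the complexity of a comparison class, and for zero-one loss they are of order at least $N^{1/2}$. The standard reductions from approximate optimization to repeated play [8], [9] also carry a term of order at least $N^{1/2}$. They therefore do not transfer faster rates.

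The difficulty is that a learning procedure is only approximately Bayes. The telescoping argument of [7] and [14] needs an exact minimizer, and with an approximate one it loses about $k\varepsilon_k$ at stage $k$. We replace it by an argument in which the learning error is paid only a logarithmic number of times. Gains from earlier stages are held in reserve and used to pay for rounding later forecasts to a fixed number of values. A determinant shows that these values seldom need to be changed.

Section 2 fixes notation, Section 3 describes the strategy, and Section 4 contains the lemmas on which its analysis rests.

Section 5 proves (1.1) as a consequence of Theorem 5.1. The strategy calls the learning procedure $O(\log N)$ times for fixed $m$, and its constant $C_m$ grows like $m^{O(m)}$.

Section 6 gives a second strategy, intended for many states. It loses only a polynomial in $m+\log N$, and it is computationally efficient whenever the learning procedure is (Theorem 6.1).

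Section 7 compares minimax regrets. In every model with fixed $m$, the minimax regret for arbitrary states is at most of order $\log N\log\log N$ times one plus that for i.i.d. states (Theorem 7.1). Theorem 7.2 shows that the logarithm in (1.1) is necessary. Section 8 discusses the scope of the results.

**2. Preliminaries.** Let $m\ge2$. For $z\in\mathbb R^m$ write $|z|=\sum_i|z_i|$. The Euclidean norm of a vector, and the Frobenius norm of a matrix, is $|\cdot|_2$. The inner product is $(\cdot,\cdot)$, the unit vectors are $e_1,\dots,e_m$, and their sum is $\mathbf 1$. Inequalities between vectors are coordinatewise. The letter $C$ denotes absolute constants, and $C_m$ constants depending only on $m$.

Let $P=(P_1,\dots,P_m)$ be distributions on a measurable space. Let $L(\theta,a,x)\in[0,1]$ be the loss of action $a$. Fix a non-empty class $\mathcal T$ of decision rules; in [14] it is the class of all rules. All maps are assumed measurable. A rule $t$ has risk vector $\rho(t)$ with coordinates $\int L(i,t(x),x)\,dP_i(x)$.

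Let $S\subset[0,1]^m$ be the closed convex hull of $\{\rho(t):t\in\mathcal T\}$. For $z\in\mathbb R^m$ and $r\in S$ put

$$\Phi(z)=\min_{r'\in S}(z,r'),\qquad \mathcal E(z,r)=(z,r)-\Phi(z). \tag{2.1}$$

On probability vectors, $\Phi$ is the Bayes envelope and $\mathcal E$ is the excess risk. Since $\mathcal E(z,r)=\max_{r'\in S}(z,r-r')$, the function $\mathcal E(\cdot,r)$ is non-negative, subadditive, positively homogeneous and 1-Lipschitz for $|\cdot|$ on all of $\mathbb R^m$.

Define the second difference $\Gamma(u,d)=2\Phi(u)-\Phi(u+d)-\Phi(u-d)\ge0$. For every $r\in S$,

$$\Gamma(u,d)=\mathcal E(u+d,r)+\mathcal E(u-d,r)-2\mathcal E(u,r). \tag{2.2}$$

A *strategy* chooses at stage $k$ a rule $t_k\in\mathcal T$, using $(\theta_l,X_l)_{l<k}$ and private randomization, and takes the action $t_k(X_k)$. Given the sequence $\boldsymbol\theta$, the $X_k$ are independent. With $\nu_k=\sum_{l\le k}e_{\theta_l}$, the regret is

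$$\mathrm{Reg}_N=\sum_{k=1}^N\mathbf E\,L(\theta_k,t_k(X_k),X_k)-\Phi(\nu_N). \tag{2.3}$$

A *learner* is a possibly randomized map from finite sequences of pairs $(\theta,x)$ into $\mathcal T$. A $q$*-sample* consists of i.i.d. pairs in which $\theta$ has distribution $q$ and $X$ has conditional distribution $P_\theta$. A *learning bound at* $P$ is a non-increasing sequence $\varepsilon_j\ge1/(j+1)$, $j\ge0$, such that the output $\hat t$ on a $q$-sample of size $j$ satisfies

$$\mathbf E\,\mathcal E(q,\rho(\hat t))\le\varepsilon_j\qquad\text{for every probability vector }q. \tag{2.4}$$

The bound may depend on $P$, and our strategies do not need to know it. Write $\varepsilon(s)=\varepsilon_{\lfloor s\rfloor}$ and

$$H_n=\sum_{j<n}\varepsilon_j,\qquad \Delta_n=\max_{j<n}\,(j+1)\varepsilon_j .$$

The definitions give

$$1\le\Delta_n\le H_n,\qquad H_n\ge\log n,\qquad s\,\varepsilon(s)\le\max\{1,s/n\}\,\Delta_n\quad(s\ge0). \tag{2.5}$$

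**3. Sequential strategies built from a learner.** At each stage our strategies select a non-zero vector $y\in\mathbb R^m_+$ and ask the learner for a rule suited to the prior $y/|y|$.

Suppose that $\nu_i$ observations from $P_i$ are stored, $i=1,\dots,m$. Put

$$y_i'=\min\{y_i,\,2\nu_i+2\},\qquad j=\lfloor |y'|/(4m)\rfloor .$$

Draw $j$ independent labels from $y'/|y'|$. Repeat the whole draw until each label $i$ occurs at most $\nu_i$ times. Attach to the labels distinct stored observations from the corresponding states, in order of arrival, and run the learner. We call its output *the rule trained for* $y$.

It remains to select $y$. A *bank* is a finite list $U$ of vectors in $\mathbb R_+^m$ that contains $e_1,\dots,e_m$. Put

$$b=\sum_{u\in U}u,\qquad D(U)=\sum_{I}|\det I|,\qquad \|v\|=\frac1{D(U)}\sum_{I'}|\det(v,I')|. \tag{3.1}$$

Here $I$ ranges over the sublists of length $m$, and $I'$ over those of length $m-1$. Since $U$ contains the unit vectors, $\|\cdot\|$ is a norm. (The number $D(U)$ is the volume of the zonotope generated by $U$ [13], but we use only the formula.)

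Fix an integer $n\ge4m^2$, and set $\delta=1/(32m)$ and $\gamma=1/(2m)$. Play is divided into *phases*, during each of which the bank is constant. The first bank is $(e_1,\dots,e_m)$.

At the start of a phase, take a maximal $\delta$-separated subset, in the norm $\|\cdot\|$, of $\{g\in\mathbb R^m_+:\|g\|=1\}$. By comparison of volumes it has at most $(3/\delta)^m=(96m)^m$ points. Each of its points $g_\beta$ defines a *cell* $\beta$ of this phase. Put

$$y_\beta=g_\beta+\delta b, \tag{3.2}$$

and let $t_\beta$ be the rule trained for $y_\beta$ on the observations preceding the phase.

At stage $k$ the statistician draws an auxiliary probability vector $p_k$. Its distribution, specified in Section 5, depends only on the earlier $p_l$ and $\theta_l$. The stage is assigned to the first cell $\beta$ of the current phase for which

$$\big\|\,p_k-\|p_k\|\,g_\beta\,\big\|\le\delta\|p_k\|, \tag{3.3}$$

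and the rule $t_\beta$ is used. With sums over the stages so far assigned to $\beta$, define

$$\lambda_\beta=\sum\|p_k\|,\qquad z_\beta=\sum p_k,\qquad d_\beta=\sum(e_{\theta_k}-p_k),$$

$$u_\beta=\lambda_\beta y_\beta,\qquad w_\beta=u_\beta-z_\beta. \tag{3.4}$$

The phase ends as soon as the sum of $\lambda_\beta$ over its cells is at least 7. If it lasted $T$ stages, the next bank consists of

$$\frac{(1-\gamma)u}{1+T/n}\ \ (u\in U),\qquad \frac{u_\beta}{2(1+T/n)}\ \ (\beta\text{ in the phase}),\qquad e_1,\dots,e_m. \tag{3.5}$$

The vector $w_\beta$ is what must be added to the contents of a cell to make them exactly proportional to $y_\beta$. We shall see that it can be withdrawn from the bank, and that depositing $u_\beta/2$ more than restores the volume lost in the withdrawal.

**4. Auxiliary lemmas.** The learner enters the analysis only through the first two lemmas.

LEMMA 4.1. *The expected risk vector $r\in S$ of the rule trained for $y$ satisfies, for every $n\ge1$,*

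$$\mathcal E(y,r)\le 8m\max\{1,|y|/(2n)\}\,\Delta_n+\sum_i(y_i-2\nu_i-2)^+ .$$

PROOF. In one draw, the expected number of labels $i$ is at most $y_i'/(4m)\le(\nu_i+1)/(2m)$. By Markov's inequality the draw is accepted with probability at least $1/2$. The learner thus receives a $(y'/|y'|)$-sample conditioned on an event of probability at least $1/2$. Since excess risk is non-negative,

$$\mathcal E(y',r)\le2|y'|\varepsilon_j=8m\,s\,\varepsilon(s),\qquad s=|y'|/(4m).$$

Now apply (2.5) and $\mathcal E(y,r)\le\mathcal E(y',r)+|y-y'|$. ∎

The next lemma says that if a good learner exists, then the Bayes envelope is nearly linear on the scale of sampling fluctuations. The proof is Le Cam's two-point argument [10].

LEMMA 4.2. *Let $u\in\mathbb R_+^m$ be non-zero and let $\chi>0$. Suppose that $|d_i|\le u_i$ for all $i$ and $\sum_id_i^2/u_i\le\chi$, where $0/0=0$. Then*

$$\Gamma(u,d)\le8|u|\,\varepsilon\big(|u|/(4\chi)\big).$$

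PROOF. If $u+d$ or $u-d$ is zero, then $\Gamma(u,d)=0$. Otherwise let $q^\pm=(u\pm d)/|u\pm d|$. Since $|u+d|+|u-d|=2|u|$, the Hellinger affinity of the two laws of $(\theta,X)$ is

$$A=\sum_i(q_i^+q_i^-)^{1/2}\ge|u|^{-1}\sum_i(u_i^2-d_i^2)^{1/2}\ge1-\chi/|u|.$$

Let $Q^\pm$ be the laws of $q^\pm$-samples of size $j=\lfloor|u|/(4\chi)\rfloor$. Their common part $Q^+\wedge Q^-$ has mass at least $A^{2j}/2\ge1/4$ if $j\ge1$, and mass 1 if $j=0$.

By (2.2), every rule $t\in\mathcal T$ satisfies $\Gamma(u,d)\le\mathcal E(u+d,\rho(t))+\mathcal E(u-d,\rho(t))$. Take for $t$ the learner's output and integrate against $Q^+\wedge Q^-$. By (2.4),

$$\Gamma(u,d)/4\le(|u+d|+|u-d|)\,\varepsilon_j=2|u|\varepsilon_j.\qquad∎$$

LEMMA 4.3. *For any bank $U$:*

(a) *every $v\in\mathbb R^m$ can be written $\sum_{u\in U}c_uu$ with all $|c_u|\le\|v\|$; in particular $|v_i|\le\|v\|b_i$;*

(b) *$\|u\|\le1$ for $u\in U$, and $\|b\|\le m$;*

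(c) *appending $v_1,\dots,v_l$ to $U$ multiplies $D(U)$ by at least $1+\sum_j\|v_j\|$.*

PROOF. Expand $v$ by Cramer's rule in each basis $I\subset U$, and average these expansions with weights $|\det I|/D(U)$. The coefficient of $u$ is then at most

$$D(U)^{-1}\sum_{I\ni u}|\det(v,I\setminus u)|\le\|v\|$$

in absolute value. This proves (a).

For $u\in U$ we have $\|u\|=D(U)^{-1}\sum_{I\ni u}|\det I|$. Hence $\|u\|\le1$ and $\sum_u\|u\|=m$, which gives (b).

For (c), keep only those determinants that contain at most one new vector. ∎

The following lemma is the central step. Bounding the number of updates by the growth of a determinant is a familiar device in bandit problems [1].

LEMMA 4.4. *For any probability vectors $p_1,\dots,p_N$, the scheme of Section 3 has the following properties.*

(a) *The number of phases is at most $J=\lceil1+m\log_2n+2mN/n\rceil$, and $\sum_\beta\lambda_\beta\le8J$.*

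(b) *For every cell, $z_\beta\le u_\beta$ and $|y_\beta|\le2n$. If its phase begins after stage $k$, then $y_\beta\le8m\mathbf 1+\sum_{l\le k}p_l$.*

(c) *Let $\Psi$ be non-negative, subadditive and positively homogeneous on $\mathbb R_+^m$, with $\Psi(e_i)\le1$ for all $i$. Then, summing over the cells of all phases,*

$$\sum_\beta\Psi(w_\beta)\le\tfrac12\sum_\beta\Psi(u_\beta)+mJ. \tag{4.1}$$

PROOF. Consider one phase, with bank $U$, and let $U'$ be given by (3.5). We define $U'$ in this way for an unfinished last phase as well. Sums over $\beta$ below refer to the cells of this phase.

Lemma 4.3(b) gives $\|e_i\|\le1$, hence $\|p_k\|\le1$ and $\sum_\beta\lambda_\beta\le8$. We have

$$w_\beta=\delta\lambda_\beta b+(\lambda_\beta g_\beta-z_\beta),$$

and by (3.3) the last term has norm at most $\delta\lambda_\beta$. Lemma 4.3(a) therefore yields

$$w_\beta=\sum_{u\in U}\alpha_{\beta u}u,\qquad0\le\alpha_{\beta u}\le2\delta\lambda_\beta,\qquad\sum_\beta\alpha_{\beta u}\le16\delta=\gamma. \tag{4.2}$$

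We first prove (b). By (4.2), $w_\beta\ge0$ and $\sum_\beta w_\beta\le\gamma b$. Put $z=\sum_\beta z_\beta$, so that $|z|=T$. The sum $b'$ of the new bank satisfies

$$b'\le\frac{(1-\gamma/2)\,b+z/2}{1+T/n}+\mathbf 1. \tag{4.3}$$

If $|b|\le n$, the coordinate sum of the fraction is at most a convex combination of $n-n/(4m)$ and $n/2$. Both are at most $n-m$. So $|b|\le n$ in every phase, by induction.

Since $\gamma/2=1/(4m)$, induction in (4.3) also gives $b\le4m\mathbf 1+\frac12\sum_{l\le k}p_l$ for a phase beginning after stage $k$. Finally $y_\beta\le(1+\delta)b\le2b$ by Lemma 4.3(a). This proves (b).

For (a), note that $\|u_\beta\|\ge(1-\delta m)\lambda_\beta=\frac{31}{32}\lambda_\beta$ and $(1-\gamma)^m\ge\frac12$. For a completed phase, Lemma 4.3(c) gives

$$D(U')\ge(1+T/n)^{-m}(1-\gamma)^m\Big(1+\tfrac12\cdot\tfrac{31}{32}\cdot7\Big)D(U)\ge2\exp(-mT/n)\,D(U).$$

Initially $D(U)=1$, and always $D(U)\le|b|^m\le n^m$. Hence at most $m\log_2n+2mN/n$ phases are completed, and (a) follows.

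For (c), write $\Psi(U)=\sum_{u\in U}\Psi(u)$. By (4.2) and (3.5),

$$\sum_\beta\Psi(w_\beta)\le\gamma\Psi(U)\le\Psi(U)-\Psi(U')+\tfrac12\sum_\beta\Psi(u_\beta)+m .$$

Sum over the phases. The telescoping terms contribute at most zero, because every bank contains the first one. ∎

Call $h=(p_1,\theta_1,\dots,p_k,\theta_k)$, $k\le N$, a *history*. A *test* is a positive function $M$ of histories with $M(\emptyset)=1$ and

$$\sum_\theta p(\theta)M(h,p,\theta)\le M(h)$$

for all probability vectors $p$ and all $h$ of length less than $N$. Averages of tests are tests. The next lemma is a form of the principle of Vovk and Shafer [16], which extends the calibration theorem of Foster and Vohra [4].

LEMMA 4.5. *For any test $M$ there is a randomized sequential choice of the $p_k$ such that, for every $\boldsymbol\theta$, the variable $\Lambda=\max_{0\le k\le N}\log M(h_k)\ge0$ satisfies $\mathbf E\Lambda\le2$. Here $h_k$ is the history after stage $k$.*

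PROOF. Fix $h$. Consider the convex hull of the vectors $(M(h,p,\theta))_{\theta\le m}$ as $p$ varies. We claim that it meets the open set

$$\{v:\ v_\theta<(1+1/N)M(h)\text{ for all }\theta\}.$$

Otherwise, separation gives a probability vector $p$ with $(p,v)\ge(1+1/N)M(h)$ throughout the hull. This contradicts the definition of a test at that same $p$.

Hence some finitely supported distribution of $p$ has $\mathbf EM(h,p,\theta)\le(1+1/N)M(h)$ for every $\theta$. Draw the next $p_k$ from it. Then $(1+1/N)^{-k}M(h_k)$ is a positive supermartingale. Its maximal inequality gives $\Pr\{\Lambda\ge1+x\}\le\exp(-x)$ for $x\ge0$. ∎

**5. The case of a fixed number of states.**

THEOREM 5.1. *Let a learner and integers $N\ge1$ and $n\ge4m^2$ be given. The $p_k$ in Section 3 can be chosen, in a manner depending only on $m$, $N$, $n$ and the history, so that the following holds. For every $P$, every learning bound at $P$, every fixed sequence $\boldsymbol\theta$ and every $N'\le N$,*

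$$\mathrm{Reg}_{N'}\le C_m\Big(\log n+\frac Nn\Big)\min\{H_n,\ \Delta_n\log\log n\}. \tag{5.1}$$

*The learner is called at most $C_m(\log n+N/n)$ times.*

PROOF. By Lemma 4.4(a) the cells can be indexed in advance, by phase number and position within the phase, using $J'=(96m)^mJ$ indices. This bounds the number of calls. We write the proof for $N'=N$; for smaller $N'$, evaluate everything at stage $N'$.

We (i) choose the $p_k$, (ii) reduce the regret to a learning term and a fluctuation term, and bound these in (iii) and (iv).

(i) Let $K=\lceil\log_2n\rceil$. For a cell $\beta$, put $q_\beta=y_\beta/|y_\beta|$. For $0\le l\le K$ and $i\le m$ define

$$a_{\beta li}=\max\{1,(2^lq_{\beta i})^{1/2}\},$$

$$F_{\beta l}=\frac1{2m+1}\Big\{1+\sum_{i=1}^m\sum_{\pm}\exp\Big(\pm\frac{d_{\beta i}}{a_{\beta li}}-\frac{z_{\beta i}}{a_{\beta li}^2}\Big)\Big\}.$$

Set $F_{\beta l}=1$ as long as the cell is unused.

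If $\theta$ has distribution $p$ and $|\eta|\le1$, the inequality $\exp x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbf E\exp\{\eta(1_{\{\theta=i\}}-p(i))-\eta^2p(i)\}\le1. \tag{5.2}$$

Each stage alters only one cell, and that cell is determined before the state is seen. By (5.2), the following $K+1+m$ functions are therefore tests:

$$\prod_\beta F_{\beta l}\quad(1\le l\le K),\qquad\prod_\beta\Big(\frac1K\sum_{l=1}^KF_{\beta l}\Big),\qquad\exp\Big\{\tfrac14\Big(\sum_{j\le k}p_j(i)-2\nu_{ki}\Big)\Big\}\quad(i\le m). \tag{5.3}$$

The last ones use $\eta=-\frac12$. Choose the $p_k$ by applying Lemma 4.5 to the average of these tests. At every stage each of them is then at most $\exp\Lambda'$, where

$$\Lambda'=\Lambda+\log(K+1+m),\qquad\mathbf E\Lambda'\le C_m\log\log n. \tag{5.4}$$

(ii) Condition on all the $p_k$. They are independent of the observations and of the randomization used in training. Let $r_\beta\in S$ be the conditional expectation of $\rho(t_\beta)$. Choose $r^*\in S$ with $(\nu_N,r^*)=\Phi(\nu_N)$, and put $\Psi=\mathcal E(\cdot,r^*)$.

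From now on, sums over $\beta$ run over the used cells. The rule $t_\beta$ is independent of the observations in its own phase, so the conditional regret is

$$\sum_\beta(z_\beta+d_\beta,\ r_\beta-r^*).$$

Suppress the index $\beta$. We have $z+d=\frac12u+\frac12(u+2d)-w$, and $(v,r-r^*)=\mathcal E(v,r)-\Psi(v)$ for every $v\in\mathbb R^m$. Discarding the non-positive terms $-\frac12\Psi(u+2d)$ and $-\mathcal E(w,r)$, we get

$$(z+d,\,r-r^*)\le\tfrac12\mathcal E(u,r)+\tfrac12\mathcal E(u+2d,r)+\Psi(w)-\tfrac12\Psi(u).$$

By (2.2), $\mathcal E(u+2d,r)\le2\mathcal E(u,r)+\Gamma(u,2d)$. Sum over the cells and apply (4.1) to obtain

$$\mathrm{Reg}_N\le mJ+\tfrac32\,\mathbf E\sum_\beta\lambda_\beta\,\mathcal E(y_\beta,r_\beta)+\tfrac12\,\mathbf E\sum_\beta\Gamma(u_\beta,2d_\beta). \tag{5.5}$$

(iii) Suppose the phase of $\beta$ begins after stage $k$. Lemma 4.4(b) and the last tests in (5.3) give $y_{\beta i}-2\nu_{ki}\le8m+4\Lambda'$. Also $|y_\beta|\le2n$. By Lemmas 4.1 and 4.4(a),

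$$\mathbf E\sum_\beta\lambda_\beta\,\mathcal E(y_\beta,r_\beta)\le8J\,(8m\Delta_n+8m^2+4m\,\mathbf E\Lambda')\le C_mJ(\Delta_n+\log\log n). \tag{5.6}$$

(iv) Put $\tau_\beta=|u_\beta|$, so that $u_\beta=\tau_\beta q_\beta$. Say that $\beta$ *passes level* $l$ if

$$|d_{\beta i}|\le2\,\tau_\beta2^{-l}a_{\beta li}\qquad\text{for all }i. \tag{5.7}$$

Every cell passes level 0, since $|d_{\beta i}|\le|z_\beta|\le\tau_\beta$. Let $l(\beta)$ be the largest $l\le K$ such that $\beta$ passes levels $0,\dots,l$. Put

$$Z_l=\sum_{\beta:\,l(\beta)=l}\tau_\beta2^{-l}.$$

Let $l=l(\beta)$. By homogeneity,

$$\Gamma(u_\beta,2d_\beta)=\tau_\beta2^{-l}\,\Gamma(2^lq_\beta,d'),\qquad\text{where }|d_i'|\le4a_{\beta li}.$$

If $2^lq_{\beta i}<16$, then $|d_i'|\le16$. Replacing all such coordinates of $d'$ by zero changes $\Gamma(2^lq_\beta,d')$ by at most $32m$. The other coordinates satisfy $|d_i'|\le4(2^lq_{\beta i})^{1/2}\le2^lq_{\beta i}$. Lemma 4.2 with $\chi=16m$ now gives

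$$\sum_\beta\Gamma(u_\beta,2d_\beta)\le\sum_{l=0}^Kc_lZ_l,\qquad c_l=32m+8\cdot2^l\,\varepsilon\big(2^l/(64m)\big). \tag{5.8}$$

From (2.5) and the inequality $s\,\varepsilon(s)\le2\int_{s/2}^s\varepsilon(x)\,dx$,

$$\max_lc_l\le Cm\Delta_n,\qquad\sum_lc_l\le CmH_n. \tag{5.9}$$

It remains to bound the $Z_l$. Lemma 4.4 gives $Z_K\le\sum_\beta2n\lambda_\beta2^{-K}\le16J$.

For the other levels, note that $z_{\beta i}\le\tau_\beta q_{\beta i}\le\tau_\beta2^{-l}a_{\beta li}^2$. So if $\beta$ fails level $l$, one of the exponents in $F_{\beta l}$ exceeds $\tau_\beta2^{-l}$, and

$$(2m+1)F_{\beta l}\ge\exp(\tau_\beta2^{-l}).$$

In all cases $(2m+1)F_{\beta l}\ge1$. A cell with $l(\beta)=l<K$ fails level $l+1$. The first two kinds of test in (5.3) therefore give

$$\tfrac12Z_l\le\Lambda'+J'\log(2m+1)\quad(l<K),\qquad\tfrac12\sum_{l<K}Z_l\le\Lambda'+J'\log\big((2m+1)K\big).$$

Hence $\mathbf EZ_l\le C_mJ$ for every $l$, and $\sum_l\mathbf EZ_l\le C_mJ\log\log n$. By (5.8) and (5.9),

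$$\mathbf E\sum_\beta\Gamma(u_\beta,2d_\beta)\le C_mJ\min\{H_n,\ \Delta_n\log\log n\}. \tag{5.10}$$

By (2.5), both $mJ$ and the right side of (5.6) obey a bound of the same form. Substitution in (5.5) proves the theorem. ∎

COROLLARY 5.1.1. *For $N\ge16$ and $n=\lceil N/\log N\rceil$, there is a strategy satisfying $\mathrm{Reg}_N/N\le C_mH_n/n$ for every $P$, every learning bound at $P$ and every $\boldsymbol\theta$.*

*There is also a strategy that does not use $N$ and has the following property. Whenever $A(j+1)^{-\alpha}$ is a learning bound at $P$, with $A\ge1$ and $0<\alpha<1$,*

$$\mathrm{Reg}_N/N\le C_{m,\alpha}\,A\,(N/\log N)^{-\alpha}\qquad\text{for all }N\ge2\text{ and all }\boldsymbol\theta .$$

PROOF. If $n\ge4m^2$, the first assertion follows from (5.1). Otherwise $N$ is bounded in terms of $m$ and any strategy will do.

For the second, restart the first strategy on consecutive blocks of lengths $16,32,64,\dots$. Since $\Phi$ is superadditive, the regret is at most the sum of the regrets of the blocks. By (5.1), a complete or incomplete block of nominal length $2^i$ contributes at most $C_{m,\alpha}A\,2^{i(1-\alpha)}i^\alpha$. Now sum over $i$. ∎

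EXAMPLE. Condition (2.4) is uniform over priors, including those near the boundary. This is compatible with fast rates. Take two states, zero-one loss, all rules, and densities $f_1,f_2$. Assume that:

- each $f_i$ can be estimated from $j$ observations with expected squared Hellinger error at most $A(j+1)^{-a}$, where $0<a\le1$;
- $P_i\{|\log(f_2/f_1)-c|\le h\}\le Ah$ for all $i$, $c$ and $h>0$.

Put $g_i=q_if_i$, and let $\hat g_i$ be the sample frequency of $i$ times the density estimate. A binomial $(j,q_i)$ count $Y$ has $\mathbf E(Y+1)^{-1}\le((j+1)q_i)^{-1}$. It follows that $W=\sum_i\int(\hat g_i^{1/2}-g_i^{1/2})^2$ has expectation $O((j+1)^{-a})$, uniformly in $q$.

The excess risk of the plug-in rule is the integral of $|g_1-g_2|$ over the set where it is not Bayes. For $h\le1$, the part where $|\log(g_2/g_1)|\le h$ contributes at most $Ah^2$. On the remaining part,

$$|g_1-g_2|\le Ch^{-1}(g_1^{1/2}-g_2^{1/2})^2\le2Ch^{-1}\sum_i(\hat g_i^{1/2}-g_i^{1/2})^2,$$

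so it contributes at most $2CW/h$. Taking $h=(j+1)^{-a/3}$ gives a learning bound of order $(j+1)^{-2a/3}$. The average regret against arbitrary sequences is thus $O((N/\log N)^{-2a/3})$. This is faster than $N^{-1/2}$ when $a>3/4$.

**6. The case of many states.** The number of cells in Section 3 is exponential in $m$. We now replace the bank by a Gaussian distribution, and the choice of a cell by a linear tilt of that distribution. The symbols of Section 3 are released, except for the notion of the rule trained for $y$. Let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^m$.

LEMMA 6.1. *There is an absolute constant $C_1\ge4$ with the following property. Let $R\ge m^{1/2}$ and $0<\eta\le1/(C_1R^2)$. Let a vector $a$ and a matrix $G$ satisfy $|a|_2\le2\eta$ and $|G|_2\le\eta$. Let $f_\sigma$ be the density of $\xi+\sigma(a+G\xi)$. Then*

$$f_{-1}(w)+(1-C_1\eta^2R^4)f_1(w)\le2f_0(w)\qquad\text{for }|w|_2\le2R.$$

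PROOF. For $|\sigma|\le1$ put $w_\sigma=(I+\sigma G)^{-1}(w-\sigma a)$ and

$$h(\sigma)=\log\frac{f_\sigma(w)}{f_0(w)}=\tfrac12\big(|w|_2^2-|w_\sigma|_2^2\big)-\log\det(I+\sigma G).$$

Differentiation gives

$$w_\sigma'=-(I+\sigma G)^{-1}(a+Gw_\sigma),\qquad w_\sigma''=-2(I+\sigma G)^{-1}Gw_\sigma'.$$

Hence $|w_\sigma|_2\le CR$, $|w_\sigma'|_2\le C\eta R$ and $|w_\sigma''|_2\le C\eta^2R$. The first two derivatives of the log determinant are bounded in absolute value by $Cm^{1/2}\eta$ and $C\eta^2$. Therefore $|h'|\le C\eta R^2$ and $|h''|\le C\eta^2R^2$, with constants independent of $C_1\ge4$.

For large $C_1$ it follows that $\frac12\le\exp h\le2$ and $|(\exp h)''|\le C\eta^2R^4$. Thus, at the point $w$,

$$f_1+f_{-1}-2f_0\le C\eta^2R^4f_0\le2C\eta^2R^4f_1 .$$

Take $C_1\ge2C$. ∎

Given $N\ge2$, set

$$R=8(m+\log N)^{1/2},\qquad\eta=\frac1{64C_1mR^5},\qquad\gamma=C_1\eta^2R^4=\frac{\eta}{64mR},$$

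$$\kappa=2048/\eta^2,\qquad s=2\kappa R^2+1.$$

Let $\pi$ be the law of $\xi$ conditioned on $|\xi|_2\le R$. Each phase has a fixed vector $\mu$ and a fixed invertible matrix $B$. Initially $\mu=s\mathbf 1$ and $B=\kappa^{1/2}I$.

Within a phase we maintain a pair $[c_k,Q_k]$, consisting of a vector and a matrix, in the Euclidean ball of radius $\frac12$ in $\mathbb R^m\times\mathbb R^{m\times m}$. It is zero at the start of the phase. Stage $k$ has three steps.

1. Put $\omega_k=(I-Q_k)^{-1}c_k$, so that $|\omega_k|_2\le1$.
2. Draw $\zeta$ with density $1+(\omega_k,\zeta)/(4R)$ relative to $\pi$. Use the rule trained for $\mu+B\zeta$ on the observations preceding the phase.
3. On learning $\theta_k$, put $a_k=B^{-1}e_{\theta_k}$. Add $(16/\eta)[a_k,\,a_k\omega_k^{\mathsf T}]$ to $[c_k,Q_k]$ and project onto the ball.

Steps 1 and 3 combine Zinkevich's gradient method [18] with the fixed-point device of Gordon, Greenwald and Marks [6].

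With sums over the stages of the current phase, put

$$x=\sum e_{\theta_k},\qquad a=\sum a_k,\qquad W=\sum a_k\omega_k^{\mathsf T},\qquad v=\sum|a_k|_2^2,\qquad G=\frac W{4R}.$$

The phase ends as soon as $|[a,W]|_2\ge\eta$ or $v\ge\eta^2/512$. The next phase uses $\mu'$ and a square matrix $B'$, for instance a Cholesky factor, given by

$$\mu'=(1-\gamma)(\mu+x+s\mathbf 1),$$

$$B'B'^{\mathsf T}=(1-\gamma)^2\big\{B(I+G)(I+G)^{\mathsf T}B^{\mathsf T}+\kappa\,\mathrm{diag}(x+\mathbf 1)\big\}. \tag{6.1}$$

Each stage takes $O(m^3)$ arithmetic operations, a rejection sampling step with acceptance probability bounded below, and one resampling and call of the learner.

THEOREM 6.1. *There is an absolute constant $C$ such that, for all $m,N\ge2$, every learner, every $P$, every learning bound at $P$ and every fixed $\boldsymbol\theta$, this strategy satisfies*

$$\mathrm{Reg}_N\le C(m+\log N)^C\,\Delta_N .$$

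PROOF. Write $\mathrm{poly}$ for a quantity bounded by $CR^C$. We (i) establish bounds on $\mu$ and $B$, (ii) count the phases, and (iii) bound the regret of one phase.

(i) Let $B_i$ be the $i$th row of $B$, and let $\nu$ be the vector of counts before the phase. We claim that

$$BB^{\mathsf T}\succeq(\kappa/4)I,\qquad|B_i|_2\le\frac{\mu_i}{2R},\qquad\mu_i\le\nu_i+s/\gamma. \tag{6.2}$$

These hold initially. The first and third are preserved by (6.1), since $\gamma\le\frac12$ and $(1-\gamma)(s/\gamma+s)\le s/\gamma$.

For the second, the $i$th row of $BG=\sum e_{\theta_k}\omega_k^{\mathsf T}/(4R)$ has norm at most $x_i/(4R)$. Also

$$\{\kappa(x_i+1)\}^{1/2}\le\frac{x_i+1}{4R}+\kappa R. \tag{6.3}$$

Hence $|B_i'|_2\le(1-\gamma)(\mu_i+x_i+s)/(2R)$, as required.

In particular, $\mu/2\le\mu+B\zeta\le3\mu/2$ when $|\zeta|_2\le R$, so step 2 is well defined. Let $r(\zeta)$ be the expected risk vector of the rule used there. It is the same function of $\zeta$ throughout the phase. Lemma 4.1 and (6.2) give

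$$\mathcal E(\mu+B\zeta,\,r(\zeta))\le\mathrm{poly}\cdot\Delta_N. \tag{6.4}$$

(ii) By (6.2), $|a_k|_2^2\le4/\kappa=\eta^2/512$. Thus, throughout a phase,

$$v\le\eta^2/256,\qquad|[a,W]|_2\le2\eta,\qquad|G|_2\le\eta/(2R).$$

Let $Y_k=[c_k,Q_k]$ and $g_k=[a_k,a_k\omega_k^{\mathsf T}]$, and let $Y$ be any point of the ball. Projection does not increase the distance to $Y$. Expanding $|Y_k+(16/\eta)g_k-Y|_2^2$ and summing, we obtain

$$\sum(Y-Y_k,\,g_k)\le\frac\eta{32}|Y|_2^2+\frac8\eta\sum|g_k|_2^2\le\frac\eta{128}+\frac{16v}\eta\le\frac\eta8 .$$

Moreover $(Y_k,g_k)=(a_k,\,c_k+Q_k\omega_k)=(a_k,\omega_k)$. Maximizing over $Y$ yields

$$\operatorname{tr}W\ge\tfrac12|[a,W]|_2-\eta/8. \tag{6.5}$$

We now use three elementary facts. The power series of the logarithm gives $\log\det(I+G)\ge\operatorname{tr}G-|G|_2^2$. For positive semidefinite $A$, $\det(I+A)\ge1+\operatorname{tr}A$. Finally, $\sum|(I+G)^{-1}a_k|_2^2\ge v/4$. Applying them to (6.1),

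$$\log\frac{|\det B'|}{|\det B|}\ge-2m\gamma+\operatorname{tr}G-|G|_2^2+\tfrac12\log(1+\kappa v/4). \tag{6.6}$$

Both $2m\gamma$ and $|G|_2^2$ are at most $\eta/(32R)$. If the phase ends with $|[a,W]|_2\ge\eta$, then (6.5) gives $\operatorname{tr}G\ge3\eta/(32R)$. If it ends with $v\ge\eta^2/512$, then the last term of (6.6) is at least $\frac12\log2$, while $\operatorname{tr}G\ge-\eta/(32R)$. In either case (6.6) is at least $\eta/(32R)$.

Initially $|\det B|\ge1$. By (6.2) and Hadamard's inequality, always $|\det B|\le(N+s/\gamma)^m$. The number of phases is therefore at most $\mathrm{poly}$.

(iii) Take $r^*$ and $\Psi=\mathcal E(\cdot,r^*)$ as in Section 5. Define

$$\Pi=\mathbf E\,\Psi(\mu+B\xi)\ge0.$$

Define $\Pi'$ in the same way from (6.1), even if the phase is unfinished. Put $y=\mu+B\xi$ and $z=x+BG\xi$.

Every value of $\Psi$ or $\Gamma$ occurring below is at most $N\cdot\mathrm{poly}\cdot(1+|\xi|_2+|\xi'|_2)$. Gaussian concentration gives $\Pr\{|\xi|_2>R\}\le\exp(-R^2/4)$. By the Schwarz inequality, conditioning $\xi$ or $\xi'$ to lie in the ball of radius $R$ changes the expectation of such a value by at most $N\cdot\mathrm{poly}\cdot\exp(-R^2/8)\le C$.

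By step 2, the contribution of the phase to $\mathrm{Reg}_N$ is

$$\sum_k\mathbf E_\pi\Big[\Big(1+\frac{(\omega_k,\xi)}{4R}\Big)\big(e_{\theta_k},\,r(\xi)-r^*\big)\Big]=\mathbf E_\pi\big(z,\,r(\xi)-r^*\big).$$

Writing $z=y-(y-z)$ and using $\mathcal E(y-z,r)\ge0$, we have

$$(z,\,r-r^*)\le\mathcal E(y,r)-\Psi(y)+\Psi(y-z).$$

Now $y\pm z=\mu+B\{\xi\pm(a+G\xi)\}$. The vector in braces has norm at most $2R$ when $|\xi|_2\le R$. Since $\Psi\ge0$, Lemma 6.1 gives

$$\mathbf E_\pi\Psi(y-z)+(1-\gamma)\,\mathbf E_\pi\Psi(y+z)\le2\Pi+C.$$

Together with (6.4), this bounds the contribution of the phase by

$$\Pi-(1-\gamma)\,\mathbf E\Psi(y+z)+\mathrm{poly}\cdot\Delta_N. \tag{6.7}$$

To compare the middle term with $\Pi'$, put $u=y+z+s\mathbf 1$ and $d_i=\{\kappa(x_i+1)\}^{1/2}\xi_i'$. By (6.1), the symmetry of $\xi'$ and (2.2),

$$\frac{\Pi'}{1-\gamma}=\mathbf E\Psi(u+d)=\mathbf E\Psi(u)+\tfrac12\mathbf E\Gamma(u,d)\le\mathbf E\Psi(y+z)+ms+\tfrac12\mathbf E\Gamma(u,d).$$

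Suppose $|\xi|_2\le R$ and $|\xi'|_2\le R$. Then $y\ge0$ and $z\ge3x/4$, so $u_i\ge(x_i+s)/2$. By (6.3), $|d_i|\le(x_i+s)/2$. Also $\sum_id_i^2/u_i\le2\kappa R^2$ and $|u|\le N\cdot\mathrm{poly}$. Lemma 4.2 and (2.5) give $\Gamma(u,d)\le\mathrm{poly}\cdot\Delta_N$.

Thus (6.7) is at most $\Pi-\Pi'+\mathrm{poly}\cdot\Delta_N$. Sum over the phases. The initial value of $\Pi$ is at most $\mathrm{poly}$, the final value is non-negative, and by (ii) there are at most $\mathrm{poly}$ phases. ∎

**7. Minimax regret and the necessity of the logarithm.** A *model* $\mathcal P$ is any non-empty set of $m$-tuples $P$. Define

$$V_N=\inf\ \sup_{P\in\mathcal P}\ \sup_{\boldsymbol\theta}\ \mathrm{Reg}_N,$$

$$V_N^{\rm iid}=\inf\ \sup_{P\in\mathcal P}\ \sup_q\ \Big\{\sum_{k\le N}\mathbf E\,L(\theta_k,t_k(X_k),X_k)-N\Phi(q)\Big\}.$$

The infima are over strategies, and in the second line the states are i.i.d. with distribution $q$. There the excess risk at every stage is non-negative, so $V_N^{\rm iid}$ is non-decreasing in $N$.

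THEOREM 7.1. *For every model, every loss in $[0,1]$ and every $N\ge16$, with $n=\lceil N/\log N\rceil$,*

$$V_N^{\rm iid}\le V_N\le C_m\,\log N\,\log\log N\,\big(1+V_n^{\rm iid}\big).$$

*Moreover $V_N\le C(m+\log N)^C(1+V_N^{\rm iid})$.*

PROOF. For i.i.d. states, concavity gives $\mathbf E\Phi(\nu_N)\le N\Phi(q)$. This proves the lower bound.

Take a strategy whose worst-case i.i.d. regret over $n$ stages is at most $1+V_n^{\rm iid}$. Convert it into a learner in the usual way. Given $j$ observations, choose $k$ uniformly from $\{1,\dots,\min(j+1,n)\}$ and output the rule that the strategy would use at stage $k$. Then

$$\varepsilon_j=(1+V_n^{\rm iid})/\min(j+1,n)$$

is a learning bound at every $P\in\mathcal P$, and $\Delta_n=1+V_n^{\rm iid}$. Apply Theorem 5.1; the case $n<4m^2$ is trivial. For the last assertion, repeat the construction with $N$ in place of $n$ and apply Theorem 6.1. ∎

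The next theorem shows that the factor $\log N$ here and in (1.1) is needed, even in the discrete setting of [14]. Nature introduces the second state at a geometrically increasing rate. This keeps the label of a previously unseen point in doubt for a logarithmic number of blocks.

THEOREM 7.2. *Let $0<\alpha<1$. Take $m=2$, zero-one loss and the class of all rules. There is a model of finitely supported distributions on a countable set with the following properties. A single learner has the learning bound $8(j+1)^{-\alpha}$ at every member of the model, so that $V_N^{\rm iid}\le C_\alpha N^{1-\alpha}$. Nevertheless, for some $c_\alpha>0$ and all $N\ge2$,*

$$c_\alpha N^{1-\alpha}(\log N)^\alpha\le V_N\le C_\alpha N^{1-\alpha}(\log N)^\alpha .$$

PROOF. For each integer $n\ge2$ put

$$\epsilon=n^{-\alpha},\qquad D=\lceil n\epsilon\rceil,\qquad\ell=\lfloor\log_2(2/\epsilon)\rfloor .$$

Form a template consisting of the following distinct points:

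- $2n\ell$ points, each of $P_1$-mass $\epsilon/(2n\ell)$;
- for each $l=1,\dots,\ell$, a set of $D$ points "of level $l$", each of $P_2$-mass $2^{-l}/D$;
- two marked points, one carrying the remaining mass of $P_1$ and the other that of $P_2$.

Let $\mathcal P_n$ consist of all pairs obtained by permuting the unmarked points. Use disjoint sets of points for different $n$, and let $\mathcal P=\bigcup_n\mathcal P_n$. The supports of $P_1$ and $P_2$ are always disjoint, so $\Phi=0$ on $\mathbb R^2_+$.

(i) The learner gives the correct label at marked points and at points present in its sample. At any other point of the $n$th set it answers 2 if the sample size $j$ is at most $n$, and 1 otherwise.

For $1\le j\le n$ its risk is at most $\epsilon\le j^{-\alpha}$. For $j>n$ put $x_l=q_22^{-l}/D$. Since $x_l\exp(-jx_l)\le2\int_{x_l/2}^{x_l}\exp(-jx)\,dx$, the risk is

$$D\sum_lx_l(1-x_l)^j\le2D/j\le4n^{1-\alpha}/j\le4j^{-\alpha}.$$

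This gives the stated learning bound. Running the learner on all past data gives $V_N^{\rm iid}\le H_N\le C_\alpha N^{1-\alpha}$. The upper bound on $V_N$ is Corollary 5.1.1.

(ii) Given $N$, take the least $n\ge2$ with $n\ell\ge N$. Then $n\le C_\alpha N/\log N$. Choose $P\in\mathcal P_n$ by a uniformly random permutation. Independently of it, choose the states independently with

$$\Pr\{\theta_k=2\}=2^l\epsilon/4\le\tfrac12,\qquad l=\lceil k/n\rceil\le\ell .$$

Tell the statistician, in addition, the template point behind each past observation. Call $X_k$ *new* if it is unmarked and has not occurred before. Given the past and the event that $X_k$ is new, $X_k$ is uniform on the unseen unmarked points, whichever state produced it. The conditional probability of error at stage $k$ is therefore at least

$$\min_{i=1,2}\Pr\{\theta_k=i,\ X_k\text{ new}\mid\text{past}\}. \tag{7.1}$$

At most half of the $2n\ell$ unmarked points of $P_1$ have been seen. So the term with $i=1$ is at least $\epsilon/4$. The term with $i=2$ is at least $\epsilon F_k/4$, where $F_k\le1$ is the fraction of the points of level $l$ that are still unseen.

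A given point of level $l$ has been seen with probability at most

$$\sum_{l'\le l}n\cdot\frac{2^{l'}\epsilon}4\cdot\frac{2^{-l}}D\le\frac{n\epsilon}{2D}\le\frac12 .$$

Hence $\mathbf EF_k\ge\frac12$, and (7.1) has expectation at least $\epsilon/8$. For every strategy, some fixed $P$ and $\boldsymbol\theta$ therefore give

$$\mathrm{Reg}_N\ge Nn^{-\alpha}/8\ge c_\alpha N^{1-\alpha}(\log N)^\alpha.\qquad∎$$

**8. Final remarks.** In both strategies the priors presented to the learner are computed from the past states and private randomization alone. They do not depend on the loss, the observations or the learner. The bounds hold separately at each $P$. Hence a learner that adapts to unknown features of $P$, uniformly over priors, yields a strategy that adapts to the same features.

The results concern expected loss against a sequence fixed in advance. We have not treated an opponent who reacts to the observations, nor almost sure convergence of the losses. When $\mathcal T$ is a restricted class, the learner must take its values in $\mathcal T$, because the proofs use $\mathcal E\ge0$. Our bounds are also one-sided: the strategies may do better than the Bayes envelope.

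The logarithm is a worst-case price, and particular models can avoid it. Theorem 5.1 of [14] is an instance, and it is not implied by our results.

Two quantitative questions remain open. We do not know whether the factor $\log\log N$ in Theorem 7.1 is ever needed; by Corollary 5.1.1 it does not appear for the rates $N^{-\alpha}$, $0<\alpha<1$. Nor do we know whether the single logarithm of Theorem 5.1 can be combined with the polynomial dependence on $m$ of Theorem 6.1, whose exponent we have not tried to optimize.

## REFERENCES

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**.

[2] Baby, D., Garg, S., Yen, T., Balakrishnan, S., Lipton, Z. C. and Wang, Y.-X. (2023). Online label shift: optimal dynamic regret meets practical algorithms. arXiv:2305.19570.

[3] Buzaglo, G. and Hazan, E. (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

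[4] Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika* **85** 379–390.

[5] Frongillo, R., Luo, H., Mehta, N. A. and Schneider, J. (2026). Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866.

[6] Gordon, G. J., Greenwald, A. and Marks, C. (2008). No-regret learning in convex games. *Proc. 25th Internat. Conf. Machine Learning* 360–367.

[7] Hannan, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139.

[8] Kakade, S. M., Kalai, A. T. and Ligett, K. (2009). Playing games with approximation algorithms. *SIAM J. Comput.* **39** 1088–1106.

[9] Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71** 291–307.

[10] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[11] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 131–148.

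[12] Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.* **35** 1–20.

[13] Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canad. J. Math.* **26** 302–321.

[14] Van Ryzin, J. (1966). Repetitive play in finite statistical games with unknown distributions. *Ann. Math. Statist.* **37** 976–994.

[15] Voitovych, S., Block, A., Rakhlin, A. and Shetty, A. (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.

[16] Vovk, V. and Shafer, G. (2005). Good randomized sequential probability forecasting is always possible. *J. Roy. Statist. Soc. Ser. B* **67** 747–763.

[17] Wu, C., Grama, A. and Szpankowski, W. (2023). Online learning in dynamically changing environments. arXiv:2302.00103.

[18] Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th Internat. Conf. Machine Learning* 928–936.
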